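# Exactness of Kronecker Product Constraints for Pairs of Spectrahedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear matrix inequalities $G(x)\succeq0$ and $H(y)\succeq0$ that are valid on convex bodies $P$ and $Q$ give a constraint on a relaxation of $xy^T$, obtained by linearizing $G(x)\otimes H(y)\succeq0$. We study the closure formed by imposing these constraints for all valid inequalities, of all orders, in the original variables. Our main result is that if $P$ and $Q$ are spectrahedra, this closure equals the convex hull of the products $xy^T$ only if the cone over $P$ or the cone over $Q$ is symmetric. The condition is also sufficient when that cone has no exceptional summand.

For arbitrary convex bodies, we show that the closure is stronger than the RLT relaxation exactly when neither body is a simplex. A single $4\times4$ constraint then closes almost all of the RLT gap for a suitable objective. This strengthens the theorem that resolved Barker's conjecture on tensor products of cones. Finally, we deduce from $\mathrm{MIP}^*=\mathrm{RE}$ that membership in the closure is undecidable for rational polytopes.

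**Keywords:** semidefinite programming, bilinear programming, Kronecker product, symmetric cone.

**Mathematics Subject Classification:** 90C22, 90C26, 52A20.

## 1 Introduction

Let $P\subset\mathbb R^m$ and $Q\subset\mathbb R^n$ be convex bodies, that is, compact convex sets with interior. Let $C$ and $D$ be the cones generated by $\{1\}\times P$ and $\{1\}\times Q$. A symmetric matrix $G(x)=\sum_{i=0}^m x_iG_i$ is *valid* on $C$ if $G(x)\succeq0$ for all $x\in C$. If $G$ is valid on $C$ and $H$ is valid on $D$, then every matrix $W=xy^T$ with $x\in C$, $y\in D$ satisfies
$$\sum_{i,j}W_{ij}\,G_i\otimes H_j\succeq0. \tag{1}$$
This is the Kronecker product constraint of Anstreicher [2]. When $G$ and $H$ have order one, it is a constraint of the Reformulation-Linearization Technique (RLT) [16].

The strength of (1) depends on the choice of $G$ and $H$. To find the limits of the construction, we allow every choice. Among matrices with $W_{00}=1$, define
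$$\mathrm{HULL}(P,Q)\subseteq\mathrm{KRON}(P,Q)\subseteq\mathrm{RLT}(P,Q).$$
The first set is the convex hull of the products $xy^T$ with $x\in\{1\}\times P$, $y\in\{1\}\times Q$. The second, the *Kronecker closure*, is defined by all constraints (1). The third is defined by those of order one. We call the pair $(C,D)$ *exact* if $\mathrm{KRON}=\mathrm{HULL}$.

For a bilinear form $B$, write $B(W)$ for the linear function with $B(xy^T)=B(x,y)$. Let $\mathcal K(C,D)$ be the closure of the set of forms $G(x)\bullet H(y)$, where $G$ and $H$ are valid and of equal order, and $\bullet$ is the trace inner product.

**Proposition 1.** *The set $\mathcal K(C,D)$ is the dual of the cone defined by all constraints (1). Hence $(C,D)$ is exact if and only if $\mathcal K(C,D)$ contains every bilinear form that is nonnegative on $C\times D$.*

*Proof.* Constraint (1) consists of the linearizations of the inequalities $\psi^T(G(x)\otimes H(y))\psi\ge0$. Writing $\psi$ as a matrix $\Psi$, the left side is $G(x)\bullet\Psi H(y)\Psi^T$, and $\Psi H\Psi^T$ is valid. Taking $\Psi=I$ gives every form $G\bullet H$. Block diagonal matrices show that these forms make up a convex cone. Both claims follow by conic duality. □

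**Example 1.** If $P$ is a simplex, choose coordinates in which $C$ is an orthant. The RLT constraints then say that each row of $W$ lies in $D$, so all three sets coincide.

**Example 2.** Let $P=Q=[-1,1]^2$. The matrix
$$G(x)=\begin{pmatrix}\sqrt2x_0+x_1&x_2\\x_2&\sqrt2x_0-x_1\end{pmatrix}$$
is valid, and remains valid after an orthogonal transformation of $(x_1,x_2)$. The resulting constraints imply $W_{11}+W_{12}+W_{21}-W_{22}\le2\sqrt2$, whereas RLT permits the value $4$. Thus redundant matrix inequalities can have useful products.

**Example 3.** A cone is *symmetric* if it is homogeneous, and self-dual for some inner product. Such cones are direct sums of second-order cones, positive semidefinite (PSD) cones over the reals, complex numbers or quaternions, and copies of one exceptional cone of dimension 27 [9]. Suppose that $C$ is symmetric with no exceptional summand. Then $C$ can be identified with the PSD matrices in a Jordan algebra of real symmetric matrices, where it is self-dual for $\bullet$. Every form nonnegative on $C\times D$ is therefore $x\bullet H(y)$ with $H(D)\subseteq C$. Hence $(C,D)$ is exact for every $D$.

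Our main result is a converse to Example 3 for spectrahedra, the sets defined by linear matrix inequalities.

**Theorem 1.** *Let the convex bodies $P$ and $Q$ be spectrahedra. If $\mathrm{KRON}(P,Q)=\mathrm{HULL}(P,Q)$, then $C$ or $D$ is symmetric. Conversely, equality holds if $C$ or $D$ is symmetric with no exceptional summand.*

For $m,n\le25$ the condition is therefore necessary and sufficient. The second theorem describes the opposite extreme, where Kronecker products add nothing to RLT.

**Theorem 2.** *For arbitrary convex bodies, $\mathrm{KRON}(P,Q)=\mathrm{RLT}(P,Q)$ if and only if $P$ or $Q$ is a simplex. If neither is a simplex, then for each $\eta>0$ there are valid $2\times2$ matrices $G,H$ and a bilinear objective such that*
$$z_{\rm RLT}<z^*,\qquad z^*-z_{G,H}\le\eta\,(z^*-z_{\rm RLT}).$$
*Here $z^*$ and $z_{\rm RLT}$ are the minima over $\mathrm{HULL}$ and $\mathrm{RLT}$, and $z_{G,H}$ is the minimum over $\mathrm{RLT}$ with the single constraint (1) added.*

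Both theorems concern product constraints alone. They do not address the further effect of lifted variables, of the Shor constraint, or of the identification $y=x$ used in [2].

In [2] it is shown that the Kronecker product of two second-order cone constraints (a KSOC constraint) implies the corresponding SOC-RLT constraints, and strict improvement is observed numerically. Further Kronecker constraints appear in [12]. For two ellipsoids, Hildebrand [10] gives a semidefinite description of the hull, which Burer and Anstreicher [7] compare with KSOC.

The work closest to Theorem 1 is that of Aubrun, La Piana and Müller-Hermes [3]. They ask when all positive maps between two cones factor through direct sums of second-order cones. By Example 3, this property for maps from $C$ to $D^*$ implies that $(C,D)$ is exact. They settle their question for two equal cones and for two polyhedral cones, and obtain partial results when one cone is over a square. In particular, they show that the square paired with any symmetric cone has their property. The exceptional cone thus cannot be excluded from the first assertion of Theorem 1, and we do not classify its exact partners. Factoring the single form $f(x)$ on $C\times C^*$ through PSD cones is known to lead to Jordan algebras [8, 14]. Theorem 1 assumes no relation between the two spectrahedra and allows matrices of every order.

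Barker's conjecture, proved by Aubrun, Lami, Palazuelos and Plávala [5], states that $\mathrm{RLT}=\mathrm{HULL}$ only if one body is a simplex; see [19] for infinite dimensions. Theorem 2 shows that the gap can always be detected by a $4\times4$ Kronecker constraint. Its proof does not use the result of [5], although we follow [5] in constructing examples from three-dimensional sections and projections.

## 2 Exact Kronecker closures

In this section we prove Theorem 1. We find a property of all forms in $\mathcal K(C,D)$, and then show that two nonsymmetric spectrahedral cones have faces on which some nonnegative form violates it.

All cones are closed, convex and pointed, and are regarded as full-dimensional in their spans. A linear map between cones is *positive* if it sends the first into the second. For faces $K,\Gamma$ of $C$, let $K\vee\Gamma$ be the smallest face containing both, and let
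$$K^\circ=\{f\in C^*: f=0\text{ on }K\}.$$
We identify an extreme ray with a generator. A *maximal face* is a maximal proper face. A *Lorentz cone* is a cone isomorphic to $\{(s,t,w):s,t\ge0,\ \|w\|^2\le st\}$, including $\mathbb R^2_+$.

Facets of polyhedral cones are images of positive projections, a fact used in [4]. The following approximate version holds for every face of every cone.

**Lemma 1.** *If $F$ is a nonzero face of $C$, there are positive maps $\Pi_k:C\to F$ whose restrictions to $U=\operatorname{span}F$ converge to the identity. Consequently, if $(C,D)$ is exact, so is $(F,D)$.*

*Proof.* If the first claim fails, some linear function $\lambda$ has $\lambda(I_U)<0$ and $\lambda(\Pi|_U)\ge0$ for every positive $\Pi:C\to F$. The functions $\Pi\mapsto g(\Pi x)$, with $g\in F^*$ and $x\in C$, generate a closed cone dual to the cone of positive maps. Hence, for all linear maps $\Pi$ into $U$,
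$$\lambda(\Pi|_U)=\sum_j g_j(\Pi x_j),\qquad 0\ne g_j\in F^*,\quad x_j\in C.$$
Take $\Pi x=h(x)u$, where $u\in\operatorname{relint}F$ and $h$ is any linear function vanishing on $U$. This shows that $\sum_jg_j(u)x_j\in C\cap U=F$. Since $g_j(u)>0$, every $x_j$ lies in $F$. Taking $\Pi$ to be a projection onto $U$ now gives $\lambda(I_U)\ge0$, a contradiction.

If $(C,D)$ is exact and $B\ge0$ on $F\times D$, then $B(\Pi_kx,y)$ belongs to $\mathcal K(C,D)$. Restricting to $U$ and taking the limit gives $B\in\mathcal K(F,D)$. □

The next lemma is the only property of $\mathcal K(C,D)$ that we need. It plays the role of the inscribed conics in [3].

**Lemma 2.** *Let $B\in\mathcal K(C,D)$, and let $y_1,y_2\in D$ have $y_1+y_2\in\operatorname{int}D$. For each $y\in D$ there are $\lambda>0$ and linear functions $p,q,r$ such that $B(\cdot,y)=p+q+r$ and, on $C$,*
$$0\le p\le\lambda B(\cdot,y_1),\qquad 0\le q\le\lambda B(\cdot,y_2),\qquad r^2\le4pq.$$

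*Proof.* Choose $\lambda$ with $\lambda(y_1+y_2)-y\in D$. First suppose that $B=G\bullet H$. Put $H_i=\lambda H(y_i)$ and $S=H_1+H_2$, so that $0\preceq H(y)\preceq S$. Let $A_i=H_iS^+H(y)^{1/2}$, where $S^+$ is the pseudoinverse. Then
$$A_1+A_2=H(y)^{1/2},\qquad A_iA_i^T\preceq H_iS^+H_i\preceq H_i.$$
Take $p=G\bullet A_1A_1^T$, $q=G\bullet A_2A_2^T$ and $r=2\,G\bullet A_1A_2^T$. The bound on $r$ is the Cauchy–Schwarz inequality.

For a convergent sequence of such forms, $\lambda$ is fixed and the functions $p,q,r$ are bounded. Passing to a subsequence proves the general case. □

We also need a standard fact about faces of spectrahedra; see [15, 18].

**Lemma 3.** *Let $\Gamma$ be a nonzero proper face of a spectrahedral cone $C$. There is a $b\in C^*$ with $C\cap\ker b=\Gamma$ such that every linear function $k$ vanishing on $\Gamma$ satisfies $k(x)^2\le c\,b(x)\|x\|$ on $C$, for some $c$.*

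*Proof.* Write $C=\{x:G(x)\succeq0\}$. Take $\bar x\in\operatorname{relint}\Gamma$, and let the columns of $Z$ span $\ker G(\bar x)$. We have $G(x)Z=0$ exactly when $\bar x\pm\epsilon x\in C$ for small $\epsilon$, that is, when $x\in\operatorname{span}\Gamma$. So $k(x)$ is a linear function of $G(x)Z$. Put $b(x)=\operatorname{tr}Z^TG(x)Z$ and use $\|G(x)Z\|_F^2\le\|G(x)\|\,b(x)$ for $x\in C$. □

We now describe the configurations that prevent exactness. A *frame* for $C$ consists of points $x_1,x_2\in C$ with $x_1+x_2\in\operatorname{int}C$, functions $s,t\in C^*$, and a linear function $\ell\ne0$, such that
$$s(x_1)=t(x_2)=1,\qquad s(x_2)=t(x_1)=0,\qquad \ell^2\le st\ \text{ on }C.$$
In particular $\ell(x_1)=\ell(x_2)=0$.

- A frame is *lopsided* if $\sup\ell^2/(st)=1$ over the points of $C$ with $st>0$, but there are $\theta\in(0,1)$ and $\delta>0$ with $|\ell|\le\theta\sqrt{st}$ at all points of $C$ where $t\le\delta s$.
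- A frame is *sharp* if $|\ell|\le Mt$ on $C$ for some $M$. A sharp frame becomes lopsided after rescaling $\ell$, since $t\le\sqrt\delta\sqrt{st}$ when $t\le\delta s$.

An *overhang* of $C$ consists of nonzero faces $K,\Gamma$ with $\operatorname{span}K\cap\operatorname{span}\Gamma=\{0\}$, and a vector $u\in\operatorname{span}K\setminus K$ with $f(u)\ge0$ for all $f\in\Gamma^\circ$.

**Lemma 4.** *Let $C$ be spectrahedral. The pair $(C,D)$ is not exact in either of the following cases.*

*(i) Both cones have lopsided frames, and the functions $s,t$ in the frame for $C$ generate extreme rays of $C^*$.*

*(ii) $C$ has an overhang and $D$ has a sharp frame.*

*Proof.* (i) Denote the frame for $D$ by $y_1,y_2,s',t',\ell'$, and choose $\theta,\delta$ that work for both frames. With $\alpha=\theta\delta/2$, let
$$B(x,y)=\alpha s(x)s'(y)+\alpha^{-1}t(x)t'(y)-2\theta^{-1}\ell(x)\ell'(y).$$
Write $\rho=\sqrt{sts't'}$. If $t\le\delta s$ or $t'\le\delta s'$, then $|\ell\ell'|\le\theta\rho$, while the first two terms sum to at least $2\rho$. Otherwise $tt'\ge\delta\rho$, so $\alpha^{-1}tt'\ge2\theta^{-1}\rho$. Thus $B\ge0$ on $C\times D$.

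Suppose that $B\in\mathcal K(C,D)$, and apply Lemma 2 to $y\in D$. Since $B(\cdot,y_1)=\alpha s$ and $B(\cdot,y_2)=t/\alpha$ are extreme, $p$ and $q$ are multiples of $s$ and $t$. Hence $r(x_1)=r(x_2)=0$, and evaluation at $x_1,x_2$ gives
$$p=\alpha s'(y)s,\qquad q=\alpha^{-1}t'(y)t,\qquad r=-2\theta^{-1}\ell'(y)\ell.$$
Now $r^2\le4pq$ says that $|\ell\ell'|\le\theta\rho$ on all of $C\times D$. This is impossible because both suprema equal one.

(ii) Let $a\in C^*$ expose $K$, and let $b$ be given by Lemma 3 for $\Gamma$. Then $a+b\in\operatorname{int}C^*$. Because $u\notin K$ and the two spans are independent, there is a linear function $k$ that vanishes on $\Gamma$, is positive on $K\setminus\{0\}$, and has $k(u)<0$. By Lemma 3 we may scale it so that
$$k^2\le\tfrac14\,b(a+b)\quad\text{on }C. \tag{2}$$

Let $y_1,y_2,s,t,\ell$ be the sharp frame for $D$. The ratio $\sigma=\ell/t$ is bounded on $D\cap\{t>0\}$. It takes positive values, since $\ell\neq0$ vanishes at an interior point. Rescale $\ell$ so that $\sup\sigma=1$. There are then constants $M,c>0$ with $\sigma\in[-M,1]$ and $\ell^2\le c\,st$. For $N\ge1$ let
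$$B(x,y)=cN\,a(x)s(y)+b(x)\big(t(y)-\ell(y)\big)+k(x)\ell(y).$$
Let $x\in C$, $y\in D$. If $t(y)=0$, then $\ell(y)=0$ and $B(x,y)\ge0$. Otherwise
$$B(x,y)/t(y)\ \ge\ N\sigma^2a(x)+(1-\sigma)b(x)+\sigma k(x). \tag{3}$$
For $|\sigma|\le\frac12$ the right side is nonnegative, because (2) gives
$$|\sigma k|\le\tfrac14\big(b+\sigma^2(a+b)\big)\le\tfrac12b+\sigma^2a.$$
For the remaining $\sigma\in[-M,1]$, note that $0<k\le b/2$ on $K\setminus\{0\}$. Hence $(1-\sigma)b+\sigma k$ is positive at every nonzero point of $C$ where $a=0$. By compactness, the right side of (3) is nonnegative for all these $\sigma$ once $N$ is large. Thus $B\ge0$ on $C\times D$.

Suppose that $B\in\mathcal K(C,D)$. We have $B(\cdot,y_1)=cNa$ and $B(\cdot,y_2)=b$. In Lemma 2, therefore, $p$ and $r$ vanish on $K$, and $q\in\Gamma^\circ$. It follows that $B(u,y)=q(u)\ge0$ for all $y\in D$. But
$$B(u,y)/t(y)=(1-\sigma)b(u)+\sigma k(u)$$
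is negative when $\sigma$ is close to one. □

It remains to find these configurations. We begin with *strictly convex* cones, whose nonzero proper faces are all rays.

**Lemma 5.** *A strictly convex spectrahedral cone $C$ of dimension at least three either is a Lorentz cone, or has a lopsided frame in which $s,t$ generate extreme rays of $C^*$.*

*Proof.* Since $C$ is semialgebraic, its boundary is a $C^\infty$ hypersurface on a dense open subset [6]. Fix $x_1$ in this subset, with supporting function $t$. Let $x_2$ be any point of the subset on a different ray, with supporting function $s$. Scale $s$ and $x_2$ so that $s(x_1)=t(x_2)=1$. By smoothness, $s$ and $t$ are unique up to scaling, and hence extreme. By strict convexity, $x_1+x_2\in\operatorname{int}C$ and $s+t\in\operatorname{int}C^*$.

Write $x=sx_1+tx_2+w$, with $w\in\ker s\cap\ker t$. Lemma 3 bounds $\|w\|^2$ on $C$ by a multiple of $\min(s,t)(s+t)$, and hence by a multiple of $st$. In the slice $s=1$, the boundary near $x_1$ is therefore a graph
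$$t=q(w)+c_3(w)+O(\|w\|^4), \tag{4}$$
where $q$ is a positive definite quadratic form and $c_3$ is a cubic form.

For a linear function $\ell$ of $w$, put $q^*(\ell)=\max_{w\ne0}\ell(w)^2/q(w)$. By (4), the upper limit of $\ell^2/(st)$ as $t/s\to0$ in $C$ is at most $q^*(\ell)$. If $\sup\ell^2/(st)>q^*(\ell)$ for some $x_2$ and $\ell$, rescaling $\ell$ gives the required frame.

Otherwise, for every $x_2$, the quadratic form $E=st-q(w)$ is nonnegative on $C$. This forces $c_3=0$, so $E$ vanishes to fourth order along $\partial C$ at $x_1$. Also $E(x_2)=0$, and the derivative of $E$ at $x_1$ is $t$.

Let $E'$ be the form obtained from another point $x_2'$. The difference has zero derivative at $x_1$, so
$$E-E'=e_2(w)+t\,e_1(w)+e_0t^2,$$
with $e_i$ homogeneous of degree $i$. Substituting (4) and using fourth-order vanishing gives $e_2=0$ and then $e_1=0$. Evaluation at $x_2$ gives $e_0\le0$, and evaluation at $x_2'$ gives $e_0\ge0$. Thus $E$ does not depend on $x_2$, and it vanishes on all of $\partial C$. Hence $C=\{s,t\ge0,\ q(w)\le st\}$. □

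For cones with larger faces we use a criterion for symmetry. Conditions of this general kind appear in the work of Alfsen and Shultz [1] and in the study of modular face lattices [13]. We give a direct proof.

**Lemma 6.** *A cone $C$ of dimension at least three is symmetric if both of the following hold.*

*(a) If $x$ is extreme and the face $K$ is strictly contained in a proper face, then $K\vee x\ne C$.*

*(b) For distinct extreme rays $x,z$, the face $x\vee z$ is a Lorentz cone that has nonzero intersection with every maximal face.*

*Proof.* We first construct automorphisms. Fix a maximal face $\Gamma$, an extreme $x\notin\Gamma$, and $f\in\Gamma^\circ$ with $f(x)=1$. We claim that every $z\in C$ can be written as
$$z=\sigma x+w+y,\qquad y\in\Gamma,\qquad \sigma x+\tau w+\tau^2y\in C\ \text{ for all }\tau\in\mathbb R. \tag{5}$$
Such representations can be added, so it suffices to treat an extreme ray $z\ne x$. By (b), the Lorentz cone $x\vee z$ has an extreme ray in $\Gamma$. Taking $x$ and this ray as its $s$- and $t$-axes gives (5).

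Applying $f$ to the curve in (5) shows that $f(w)=0$ and $\sigma=f(z)$. Applying $g\in x^\circ$ shows that $g(w)=0$ and $g(y)=g(z)$.

These equations determine $y$. To see this, suppose that $x^\circ$ annihilates a nonzero $v\in\operatorname{span}\Gamma$. The line through $y_0\in\operatorname{relint}\Gamma$ in direction $v$ meets the relative boundary of $\Gamma$. By (a), some nonzero $g\in x^\circ$ vanishes at the meeting point, and therefore at $x+y_0$. But $x+y_0\in\operatorname{int}C$, because $\Gamma$ is maximal.

The three terms in (5) are thus unique and additive in $z$. They extend to complementary linear projections $\pi_0,\pi_1,\pi_2$, where $\pi_0$ has range $\mathbb Rx$ and $\pi_2$ has range $\operatorname{span}\Gamma$. For $\tau\ne0$ the map
$$A_\tau=\tau^2\pi_0+\tau\pi_1+\pi_2$$
is positive, by (5) applied to $1/\tau$. Its inverse is $A_{1/\tau}$, so it is an automorphism of $C$.

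Next we choose an inner product. Let $\Phi(z)=\log\int_{C^*}e^{-g(z)}\,dg$. On $\operatorname{int}C$ its Hessian is positive definite, $-\Phi'(z)\in\operatorname{int}C^*$, and
$$\Phi(Az)=\Phi(z)-\log|\det A| \tag{6}$$
for every automorphism $A$ [9, Chapter I]. Fix $u\in\operatorname{int}C$, and identify the space with its dual using the inner product $\Phi''(u)$. Homogeneity gives $\Phi''(u)u=-\Phi'(u)$, so $u\in\operatorname{int}C^*$ as well.

Given an extreme $x$, choose $\sigma>0$ with $u-\sigma x\in\partial C$, and a maximal face $\Gamma$ containing $u-\sigma x$. Then $x\notin\Gamma$. We show that the associated maps $A_\tau$ are self-adjoint. The involution $A_{-1}$ fixes $u$, so it is orthogonal by (6). Hence the range of $\pi_1$ is orthogonal to $x$ and to $\Gamma$. Also by (6),
$$\Phi(\tau^2\sigma x+y)-\Phi(\sigma x+y)$$
is independent of $y\in\operatorname{span}\Gamma$ near $u-\sigma x$. Differentiating in $y$, and in $\tau$ at $\tau=1$, gives $x\perp\Gamma$. So the three projections are orthogonal.

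Each $A_\tau$ therefore belongs to the group $\mathcal G$ of maps that are automorphisms of both $C$ and $C^*$, and
$$A_\tau u=u+(\tau^2-1)\sigma x.$$
Compose these maps for a basis of extreme vectors $x$. The inverse function theorem shows that the orbit $\mathcal Gu$ contains a neighborhood of $u$.

Finally, let $\Omega$ be either $C$ or $C^*$, and let $\le$ be its order. For some $\lambda>1$, the orbit contains all $z$ with $\lambda^{-1}u\le z\le\lambda u$. Since $\mathcal G$ preserves the order, the same holds with any point of the orbit in place of $u$. Every point of $\operatorname{int}\Omega$ is reached from $u$ by finitely many such steps along a segment. Thus $\operatorname{int}C=\mathcal Gu=\operatorname{int}C^*$, and $C$ is homogeneous and self-dual. □

**Lemma 7.** *Let $C$ be a nonsymmetric spectrahedral cone whose nonzero proper faces are all symmetric. If $C$ is not strictly convex, then it has both a sharp frame and an overhang.*

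*Proof.* We show that the absence of either configuration implies (a) and (b) of Lemma 6.

First note a consequence of (a). Some extreme ray $x_0$ is not a maximal face. For any other extreme ray $x$, the face $x_0\vee x$ is proper by (a), so $x$ is not maximal either. Applying (a) again, $x\vee z$ is proper for all distinct extreme rays $x,z$. It is then a symmetric cone of rank two, and hence a Lorentz cone [9]. So once (a) is known, (b) only requires that $x\vee z$ meet each maximal face $\Gamma$ with $x\notin\Gamma$.

*Suppose that there is no sharp frame.* We claim:

(∗) If $K,\Gamma$ are nonzero faces with $K\cap\Gamma=\{0\}$ and $K\vee\Gamma=C$, then no nonzero $\ell\in\operatorname{span}K^\circ$ vanishes on $\Gamma$.

Given such an $\ell$, take $t\in\operatorname{relint}K^\circ$. Then $t$ exposes $K$, and $|\ell|\le Mt$ on $C$ for some $M$. Let $s$ be given by Lemma 3 for $\Gamma$, so that $\ell^2\le c\,s(s+t)$. Together these inequalities give $\ell^2\le\max(M^2,2c)\,st$. Choosing $x_1\in\operatorname{relint}K$ and $x_2\in\operatorname{relint}\Gamma$, and rescaling, we obtain a sharp frame. This proves (∗).

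If a nonzero face $K$ is strictly contained in a proper face, then $\dim K^\circ\ge2$, since both faces are exposed. Some nonzero element of $\operatorname{span}K^\circ$ therefore vanishes at any given extreme $x$. Thus (∗) implies (a).

Now let $\Gamma$ be maximal and let $x\notin\Gamma$ be extreme. Let $\pi v$ be the function $g\mapsto g(v)$ on $\operatorname{span}x^\circ$. Let $T$ be the dual cone of $x^\circ$ within its span, so that $\pi(C)\subseteq T$. By (∗), $\pi$ maps $\operatorname{span}\Gamma$ onto $\operatorname{span}T$. Since $x$ is exposed, $\ker\pi\cap\Gamma=\{0\}$, and so $\pi(\Gamma)$ is closed.

Every boundary point of $\pi(\Gamma)$ is the image of a relative boundary point of $\Gamma$. By (a), it lies in $\partial T$. Hence $\pi(\Gamma)=T$. For an extreme ray $z\ne x$, choose $y\in\Gamma$ with $\pi y=\pi z\ne0$. A function exposing $x\vee z$ belongs to $x^\circ$ and therefore vanishes at $y$. Thus $0\ne y\in\Gamma\cap(x\vee z)$, proving (b).

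*Suppose instead that there is no overhang.* We claim:

(∗∗) If nonzero faces $K,\Gamma$ have independent spans and $K'$ is a proper face of $K$, then $K'\vee\Gamma\ne C$.

Otherwise every nonzero element of $\Gamma^\circ$ is positive at a point $y\in\operatorname{relint}K'$. The same then holds at all points near $y$. Some of these lie in $\operatorname{span}K\setminus K$, giving an overhang. This proves (∗∗).

For (a), let $K$ be strictly contained in a proper face $F$. If $x\in F$, there is nothing to prove. Otherwise apply (∗∗) to the faces $F$ and $x$.

For (b), let $L=x\vee z$, and let $\Gamma$ be maximal with $x\notin\Gamma$. Since $x\vee\Gamma=C$, statement (∗∗) gives a nonzero $u\in\operatorname{span}L\cap\operatorname{span}\Gamma$. The Lorentz cone $L$ has only one supporting hyperplane at $x$. Hence the restrictions of the elements of $x^\circ$ to $\operatorname{span}L$ are nonnegative multiples of one function. After replacing $u$ by $-u$ if necessary, $g(u)\ge0$ for all $g\in x^\circ$. As the faces $\Gamma,x$ give no overhang, $u\in\Gamma$. Then also $u\in C\cap\operatorname{span}L=L$. □

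*Proof of Theorem 1.* The converse assertion is Example 3. Suppose that $(C,D)$ is exact and neither cone is symmetric. Replace each cone by a nonsymmetric face of least dimension. These faces are spectrahedral and have dimension at least three. The pair remains exact by Lemma 1.

By Lemmas 5 and 7, both cones have lopsided frames. If one of them is strictly convex, call it $C$; then Lemma 5 and Lemma 4(i) contradict exactness. If neither is strictly convex, Lemma 7 and Lemma 4(ii) do so. □

For example, suppose that each of $P,Q$ is a polytope other than a simplex, or an intersection of two ellipsoids that is not itself an ellipsoid. Then no family of constraints (1), finite or infinite, describes $\mathrm{HULL}(P,Q)$.

## 3 KSOC constraints

We next prove Theorem 2. A $2\times2$ matrix inequality is a three-dimensional second-order cone constraint. The constraints used here are thus KSOC constraints, written with $2\times2$ matrices in place of the arrow matrices of [2]. The cones in this section need not be spectrahedral.

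Write $C_0\preccurlyeq C$ if there are positive maps $A_k:C_0\to C$ and $\Pi_k:C\to C_0$ with $\Pi_kA_k\to I$. This relation is transitive, is preserved by taking duals, and holds for faces by Lemma 1. Call a nonsimplicial cone *minimal* if all proper faces of it and of its dual are simplicial. For any nonsimplicial $C$, a nonsimplicial $C_0\preccurlyeq C$ of least dimension is minimal.

**Lemma 8.** *A minimal cone $D$ of dimension $d$ has coordinates $(s,t,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ in which, for some $R$,*
$$\{s,t\ge0,\ \|w\|^2\le st\}\ \subseteq\ D\ \subseteq\ \{s,t\ge0,\ \|w\|\le R(s+t)\}. \tag{7}$$

*Proof.* We first show that two extreme rays of $D^*$ have an interior sum. Suppose not, and fix an extreme $f\in D^*$. Every other extreme $f'$ vanishes on one of the finitely many extreme rays $x_i$ of $D\cap\ker f$. Each $x_i^\circ$ is simplicial. Therefore $D^*$ is polyhedral, and $f$ spans a two-dimensional face with every $f'$. These faces correspond to the $d-1$ facets of the simplicial facet $D\cap\ker f$. So $D^*$ has only $d$ extreme rays, a contradiction.

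Fix a compact base of $D$. Call a supporting function *good* if it vanishes at a point of a full-dimensional ball contained in the base. Such points are dense in the boundary of the base, since they include a nearest boundary point to each interior point. Thus every boundary point of $D$ is a zero of a limit of good functions of norm one. The compact set of these limits consequently defines $D$ and generates $D^*$. It therefore meets every extreme ray of $D^*$.

We may now choose good functions $s,t$ with $s+t\in\operatorname{int}D^*$. Let $a$ and $b$ be points of contact of balls with $\ker t$ and $\ker s$, respectively, scaled so that $s(a)=t(b)=1$. Use coordinates $sa+tb+w$, with $w\in\ker s\cap\ker t$. The outer inclusion in (7) holds for any Euclidean norm on $w$, with a suitable $R$.

The cone over the ball at $a$ is one nappe of $\{q\ge0\}$, where $q$ is a quadratic form with $q(a)=0$ and derivative $2t$ at $a$. We have
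$$q(a+\tau w+\tau^2b)=\tau^2\big(2+q(w+\tau b)\big).$$
So $a+\tau w+\tau^2b\in D$ when $\tau$ and $w$ are small. The same identity shows that $a+\tau^2b\in\operatorname{int}D$ for small $\tau\neq0$, and hence for every $\tau\ne0$. The ball at $b$ handles large $|\tau|$, and compactness handles the intermediate values. Therefore $a+\tau w+\tau^2b\in D$ for all $\tau$ and all $w$ in a fixed ball about zero. Rescaling $w$ gives the inner inclusion. □

**Lemma 9.** *Let $D$ be minimal and $\gamma>0$. There are vectors $y_1,y_2,y_3$ and a valid $2\times2$ matrix $H$ with*
$$y_1\pm y_3\in D,\qquad y_2\pm y_3\in D,\qquad H_{22}(y_1)+H_{11}(y_2)<\gamma H_{12}(y_3).$$

*Proof.* Use the coordinates (7), and let $e_1$ be the first unit vector in $\mathbb R^{d-2}$. Consider the sets $\{w:(1,0,w)\in D\}$ and $\{w:(0,1,w)\in D\}$, both of which contain zero.

Suppose that they have interior points $w'$ and $w''$. Take $y_1=(1,0,w')$, $y_2=(0,1,w'')$ and $y_3=(0,0,\rho e_1)$, with $\rho>0$ small. For $\epsilon>0$ the matrix
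$$H=\begin{pmatrix}s+\epsilon t&\sqrt\epsilon\,w_1/R\\ \sqrt\epsilon\,w_1/R&t+\epsilon s\end{pmatrix}$$
is valid, since $(s+\epsilon t)(t+\epsilon s)\ge\epsilon(s+t)^2$. The required inequality is $2\epsilon<\gamma\rho\sqrt\epsilon/R$, which holds for small $\epsilon$.

Otherwise, after possibly exchanging $s,t$ and rotating $w$, we have $w_1=0$ on $D\cap\{t=0\}$. Let $\beta=2R$, and choose $\alpha>0$ with $4\sqrt{\alpha\beta}<\gamma$. On the compact set $D\cap\{s+t=1\}$, the function $w_1^2-\alpha^2s^2-\beta^2t^2$ is negative wherever $st=0$. Hence, for some $\epsilon>0$,
$$w_1^2\le\alpha^2s^2+\beta^2t^2+st/\epsilon\quad\text{on }D.$$
It follows that
$$H=\begin{pmatrix}\sqrt{\alpha/\beta}\,(s+\epsilon\beta^2t)&\sqrt\epsilon\,w_1\\ \sqrt\epsilon\,w_1&\sqrt{\beta/\alpha}\,(t+\epsilon\alpha^2s)\end{pmatrix}$$
is valid. Take
$$y_1=(1/\alpha,\epsilon\alpha,0),\qquad y_2=(\epsilon\beta,1/\beta,0),\qquad y_3=(0,0,\sqrt\epsilon\,e_1).$$
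The four inclusions follow from (7). Also $H_{22}(y_1)+H_{11}(y_2)=4\epsilon\sqrt{\alpha\beta}$ and $H_{12}(y_3)=\epsilon$. □

*Proof of Theorem 2.* Example 1 covers simplices, so assume that neither cone is simplicial. Choose $\kappa\in(0,1)$ with $2\kappa/(1-\kappa)\le\eta$.

Suppose first that $C$ and $D$ are minimal. Applying Lemma 8 to $C^*$ and taking duals gives
$$\{s,t\ge0,\ R\|w\|\le\min(s,t)\}\subseteq C\subseteq\{s,t\ge0,\ \|w\|^2\le4st\}.$$
Set
$$x_1=(1,0,0),\quad x_2=(0,1,0),\quad x_3=(0,0,e_1/R),\qquad G=\begin{pmatrix}s&w_1/2\\w_1/2&t\end{pmatrix}.$$
Apply Lemma 9 to $D$ with $\gamma=\kappa/R$. Let $W_0=x_1y_1^T+x_2y_2^T$ and $W_1=x_3y_3^T$. Since $x_1+x_2\pm x_3\in C$, all $f\in C^*$ and $g\in D^*$ satisfy
$$f(x_1)g(y_1)+f(x_2)g(y_2)\ge\big(f(x_1)+f(x_2)\big)|g(y_3)|\ge|f(x_3)g(y_3)|.$$
So $W_0\pm W_1$ satisfy all RLT constraints.

Take the objective
$$B=\psi^T(G\otimes H)\psi=G_{11}H_{22}+G_{22}H_{11}-2G_{12}H_{12},$$
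where $\psi=(0,1,-1,0)^T$. Then $B(W_0)=H_{22}(y_1)+H_{11}(y_2)$ and $B(W_1)=-H_{12}(y_3)/R$. Hence
$$0\le B(W_0)<-\kappa B(W_1). \tag{8}$$

For general $C,D$, perform this construction on minimal cones $C_0\preccurlyeq C$ and $D_0\preccurlyeq D$. Map the vectors forward by the maps $A_k$, and compose $G,H$ with the maps $\Pi_k$. Validity and the cone inclusions are preserved, and (8) holds for large $k$.

It remains to normalize in the original coordinates. A nonzero matrix satisfying the RLT constraints has a positive $00$ entry. So $\mu=(W_0)_{00}>0$ and $0<(W_0+W_1)_{00}\le2\mu$. Since $W_0/\mu\in\mathrm{HULL}$, (8) gives
$$0\le z_{G,H}\le z^*\le\frac{\kappa|B(W_1)|}{\mu},\qquad z_{\rm RLT}\le-\frac{(1-\kappa)|B(W_1)|}{2\mu}<0.$$
The theorem follows from the choice of $\kappa$. □

## 4 Computability results

For rational polytopes, both $\mathrm{RLT}$ and $\mathrm{HULL}$ are computable polytopes. We end by showing that the closure between them is not computable. The argument translates a theorem about nonlocal games, using the description of quantum strategies by inner products of PSD matrices [17].

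In a nonlocal game, two players receive random questions $i,j$ and return answers $a,b$. Let $c_{iajb}$ be the probability of the questions if the answers win, and zero otherwise. A quantum strategy consists of a unit vector $\psi$ and finite PSD matrices $G_{ia},H_{jb}$, with $\sum_aG_{ia}=I$ and $\sum_bH_{jb}=I$. Its value is
$$\sum c_{iajb}\,\psi^*(G_{ia}\otimes H_{jb})\psi.$$
Ji, Natarajan, Vidick, Wright and Yuen [11] prove that one can compute, from any Turing machine, a game with rational data and the following property. The supremum of the values of quantum strategies is $1$ if the machine halts, and at most $1/2$ otherwise.

**Theorem 3.** *No algorithm decides, given a full-dimensional rational polytope $P$ and a rational $W\in\mathrm{RLT}(P,P)$, whether $W\in\mathrm{KRON}(P,P)$. No algorithm computes, given such a $P$, a rational bilinear objective and a rational $\epsilon>0$, the minimum over $\mathrm{KRON}(P,P)$ to within $\epsilon$.*

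*Proof.* Given a machine, compute its game. By padding, assume that each player has $n$ questions and $r\ge2$ answers. Check whether some deterministic strategy has value greater than $1/2$. If so, the machine halts, so assume that none does.

Let $P\subset\mathbb R^{n(r-1)}$ be the convex hull of $n$ rational simplices in complementary coordinate subspaces, each with centroid zero. Denote their vertices by $v_{ia}$, and put $d_{ia}=(1,v_{ia})/r$ and $d_0=(1,0)$. The linear relations among these vectors are generated by $\sum_ad_{ia}=d_0$. A valid matrix $G$ is thus exactly a family of PSD matrices $G(d_{ia})$ whose sum over $a$ is independent of $i$.

By restricting to ranges and applying congruences, we may take $G(d_0)=I$ and $H(d_0)=I$. The forms $B=\psi^T(G\otimes H)\psi$ with $B(d_0,d_0)=1$ therefore correspond to real quantum strategies. Complex strategies give no further forms, since the Hermitian trace inner product is half the inner product of the real representations.

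Let
$$\widetilde W=\tfrac34d_0d_0^T-\sum c_{iajb}\,d_{ia}d_{jb}^T.$$
For each normalized form $B$ as above, $B(\widetilde W)$ is $3/4$ minus the value of the strategy. Matrices of order one give independent random answers, with value at most $1/2$. Hence $\widetilde W$ satisfies the RLT constraints. Uniformly random answers show that $\frac14\le\widetilde W_{00}\le\frac34$. So $W=\widetilde W/\widetilde W_{00}$ lies in $\mathrm{RLT}(P,P)$, and it lies in $\mathrm{KRON}(P,P)$ exactly when the machine does not halt.

For the second claim, let $z(B)$ be the minimum of $B$ over $\mathrm{KRON}(P,P)$. Let $\mathcal N$ be the rational polytope of forms that are nonnegative on $C\times C$ and have $B(d_0,d_0)=1$. The quantity
$$\max_{B\in\mathcal N}\ \big(z(B)-B(W)\big)$$
is at most zero if the machine does not halt. If it halts, a strategy of value at least $15/16$ shows that the quantity is at least $1/4$. The function being maximized has a computable Lipschitz constant, because $\mathrm{KRON}(P,P)$ lies in the polytope $\mathrm{RLT}(P,P)$. Approximating $z$ on a sufficiently fine finite subset of $\mathcal N$ would therefore decide whether the machine halts. □

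For matrices of any fixed order, the existence of a violated constraint (1) is decidable by quantifier elimination [6]. Consequently, the order needed to cut off a rational point outside $\mathrm{KRON}(P,P)$ has no computable bound in terms of the data.

## References

[1] E. M. Alfsen and F. W. Shultz. State spaces of Jordan algebras. *Acta Math.*, 140:155–190, 1978.

[2] K. M. Anstreicher. Kronecker product constraints for semidefinite optimization. Preprint, 2016. Published as: Kronecker product constraints with an application to the two-trust-region subproblem. *SIAM J. Optim.*, 27:368–378, 2017.

[3] G. Aubrun, F. La Piana, and A. Müller-Hermes. Factorization through Lorentz cones. arXiv:2606.27825, 2026.

[4] G. Aubrun, L. Lami, and C. Palazuelos. Universal entangleability of non-classical theories. arXiv:1910.04745, 2019.

[5] G. Aubrun, L. Lami, C. Palazuelos, and M. Plávala. Entangleability of cones. *Geom. Funct. Anal.*, 31:181–205, 2021.

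[6] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[7] S. Burer and K. M. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

[8] E. G. Effros and E. Størmer. Positive projections and Jordan structure in operator algebras. *Math. Scand.*, 45:127–138, 1979.

[9] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[10] R. Hildebrand. An LMI description for the cone of Lorentz-positive maps II. *Linear Multilinear Algebra*, 59:719–731, 2011.

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

[12] R. Jiang and D. Li. Second order cone constrained convex relaxations for nonconvex quadratically constrained quadratic programming. arXiv:1608.02096, 2016.

[13] D. Labardini-Fragoso, M. Neumann-Coto, and M. Takane. Cones and convex bodies with modular face lattices. *Proc. Amer. Math. Soc.*, 140, 2012.

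[14] M. P. Müller and A. J. P. Garner. Testing quantum theory by generalizing noncontextuality. *Phys. Rev. X*, 13:041001, 2023.

[15] M. Ramana and A. J. Goldman. Some geometric results in semidefinite programming. *J. Global Optim.*, 7:33–50, 1995.

[16] H. D. Sherali and W. P. Adams. *A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems*. Kluwer, 1999.

[17] J. Sikora and A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. arXiv:1506.07297, 2015.

[18] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[19] Every pair of non-classical systems is entangleable: Barker's conjecture in infinite dimensions. Preprint, arXiv:2612.45218.
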